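# On the S-Lemma with Multipliers of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S-lemma certifies an implication between two quadratic inequalities by one constant multiplier. With more constraints, polynomial multipliers are needed, and general positivity theorems allow them to be exponentially large. We prove that multipliers of polynomial size suffice for every fixed number of quadratic constraints, in any number of variables. The data must be rational, one constraint must be an ellipsoid, and the implied inequality must be strict. The multipliers are sums of squares given by straight-line programs, and they can be computed in polynomial time. The objective needs only a constant multiplier, although this can force the other multipliers to have exponential degree. The theorem also covers any number of constraints of any degree, provided that they and the objective are polynomials in a fixed number of quadratic functions.

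*Key words:* S-lemma, sum-of-squares, quadratic programming, straight-line programs

## 1. Introduction

Let $f,g_1,\dots,g_s$ be polynomials on $\mathbf R^n$. An S-procedure proves the first of the following statements by exhibiting an identity of the second or third kind.

**Statement 1** *$f(x)>0$ whenever $g_1(x)\ge0,\dots,g_s(x)\ge0$.*

**Statement 2** *There are sums of squares $\lambda_0,\dots,\lambda_s,\sigma$ such that*
$$\lambda_0f-\sum_{i=1}^s\lambda_ig_i=1+\sigma. \tag{1}$$

**Statement 3** *Identity (1) holds with $\lambda_0$ a positive constant.*

For quadratic data with $s=1$, Yakubovich [23] showed that a constant multiplier certifies even the non-strict implication, under Slater's condition; see [20]. His lemma is useful because the certificate is so short. Constants no longer suffice for two constraints, and much later work describes the cases in which they still do [1, 13].

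He, Wong and Zhang [12] proposed to let all the multipliers, including that of $f$, be nonnegative polynomials. For $n=s=1$ they bounded the degrees polynomially and so obtained a certificate that can be checked in polynomial time. They asked what happens with more constraints or with two variables. The most direct analogue for bivariate quartics is false [15].

When one constraint is an ellipsoid, Putinar's theorem [21] makes the three statements equivalent, but it does not give a short certificate. Its degree bounds [3, 24] grow like a power of the inverse positivity margin, and that margin can be exponentially small. The bound of [18] is independent of the margin, but it is a tower of five exponentials and uses products of constraints. Even a degree bound polynomial in $n$ would allow exponentially many monomials.

By contrast, problems with a fixed number of quadratic constraints can be decided in polynomial time [4, 6, 10], and for three quadrics there is a topological criterion [8]. These methods produce no multipliers. We show that short multipliers exist for such problems, and for the following larger class. Write $\hat x=(1,x)$ and $A[z]=z^TAz$.

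**Definition 1.** A *quadratic chain of length $k$* is a sequence $q=(q_1,\dots,q_k)$ with
$$q_j(x)=Q_j\big(q_1(x),\dots,q_{j-1}(x)\big)[\hat x],$$
where each $Q_j$ is a symmetric matrix of order $n+1$ with polynomial entries.

Any $k$ quadratic functions form a chain with constant matrices.

A *program* (straight-line program) is a sequence of polynomials, each of which is a variable, a rational constant, or the sum or product of two earlier ones. It is a *formula* if no intermediate result is used twice. The degree of a formula is at most its length. A sum of squares $\sum c_\nu a_\nu^2$ is given by listing the positive rationals $c_\nu$ and the polynomials $a_\nu$.

**Theorem 1 (S-lemma).** *Fix $k$. Let $q$ be a quadratic chain of length $k$ on $\mathbf R^n$, and let $f=F\circ q$ and $g_i=G_i\circ q$ for $1\le i\le s$. Suppose that the $Q_j$, $F$ and $G_i$ have rational coefficients and total bit length $L$ when written densely. Suppose also that $g_1$ is quadratic with negative definite quadratic part. Then a deterministic algorithm decides Statement 1 in time $L^{c(k)}$. When the statement holds, the algorithm also returns*

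1. *an identity (1) in which the polynomials being squared are given by formulas;*
2. *an identity (1) in which $\lambda_0$ is a positive constant and the polynomials being squared are given by programs.*

*In particular, both identities have total bit length at most $L^{c(k)}$.*

Here $n$, $s$ and the degrees of the data are unrestricted. Either identity can be checked in randomized polynomial time by identity testing [14]. The exponent $c(k)$ is large, and we do not estimate it. Section 5 shows that strictness cannot be dropped, that part 2 can require exponential degree, and that $k$ must be fixed unless $\mathrm{coNP}\subseteq\mathrm{MA}$.

The proof has three steps. We first obtain short certificates in a bounded number of variables. We then reduce the problem in $n$ variables to a game in boundedly many real variables, which ends with a positive definite matrix. Finally, we replace a winning strategy by a mixture of rational strategies and add up the resulting matrix certificates.

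Several ingredients have precedents. Programs were used to encode sum-of-squares proofs in [2, 9]. Lemma 2 is in the tradition of Newman [19], and its geometric subdivision resembles that of Binyamini and Novikov [7]. Lemma 6 recalls Leep's reduction for systems of quadratic forms [17], and it uses the diagonal perturbation of Grigoriev and Pasechnik [10]. Section 5 gives a quantitative form of Krivine's removal of denominators [16].

## 2. Definition of size and of an order relation

A number is *bounded* if it is bounded in terms of $k$. We write poly for a quantity at most $L^c$ with $c$ bounded, and *compute* means compute in time poly. Within a lemma, $L$ bounds the size of that lemma's input. The small and large parameters used by the algorithms can all be taken to be $2^{\mp L^c}$, with the exponents chosen in order of appearance.

Polynomials in boundedly many variables are written densely. Polynomials in $x$ are written as formulas until Section 5. A semialgebraic function is given by a description of its graph. Put $I=[-1,1]$.

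We use the following standard consequences of cylindrical algebraic decomposition and root bounds [5, Chapters 10, 11 and 14]. They apply to descriptions of length at most $L$ with boundedly many variables, free or quantified.

**(F1)** Quantifiers can be eliminated in time poly. For a semialgebraic family of nonempty sets, a semialgebraic choice function can be computed.

**(F2)** For a semialgebraic $\varphi:\mathbf R^m\to\mathbf R$, one can compute a nonzero squarefree $P\in\mathbf Z[t,y]$ vanishing on its graph. One can also compute a nonzero polynomial outside whose zeros $\varphi$ is continuous. For a polynomial in $(t,u)$ with constant leading coefficient in $u$, one can compute the real and imaginary parts of its roots as semialgebraic functions of $t$, listed lexicographically with multiplicity.

**(F3)** A nonempty semialgebraic subset of $(0,\infty)$ meets $[2^{-\rm poly},2^{\rm poly}]$.

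By (F3), a continuous semialgebraic function on $I^m$ is at most $2^{\rm poly}$ in absolute value, and is at least $2^{-\rm poly}$ if it is positive. It varies by at most $2^{-L}$ over distances $2^{-\rm poly}$.

We work on cubes $I^m$ with $m$ bounded, and on the unit ball of $\mathbf R^n$. Let $\Sigma$ denote the sums of squares, and set
$$T=\sum_{J\subseteq\{1,\dots,m\}}\Sigma\cdot\prod_{j\in J}(1-t_j^2)\quad\text{on }I^m,\qquad T=\Sigma+\Sigma\cdot(1-|x|^2)\quad\text{on the ball}.$$
In both cases $T$ is closed under sums and products.

**Definition 2.** A polynomial $d$ is *admissible* if $d^2-1\in T$. A rational function is *regular* if it equals $a/d$ with $a$ a polynomial and $d$ admissible. We write $u\succeq v$ if $u-v=a/d^2$ with $a\in T$ and $d$ admissible.

These objects always come with explicit representations in $T$, which count towards their size. The symbol $\succeq$ is never used for matrices.

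**Lemma 1.** *The following operations take polynomial time.*

*(a) Sums and products of lists of regular functions are regular.*

*(b) The square of a regular function is $\succeq0$. So is the sum of a list of functions $\succeq0$, and the product of two such functions.*

*(c) If $u\succeq\theta$ for a rational $\theta>0$, then $1/u$ is regular and $1/u\succeq0$.*

*(d) Let $t_1(x),\dots,t_m(x)$ be regular on the ball, with $1-t_j(x)^2\succeq0$. Substituting them into functions on $I^m$ preserves regularity and the relation $\succeq$.*

*(e) For a formula $u(x)$, there is an integer $C\ge1$ with $C^2-u^2\in T$ and $C\pm u\in T$.*

*Proof.* Products of admissible polynomials are admissible, because
$$\prod_i d_i^2-1=\sum_i(d_i^2-1)\prod_{j<i}d_j^2.$$
Taking common denominators gives (a) and (b).

For (c), let $u-\theta=a/d^2$. Then $e=d^2+a/\theta$ lies in $1+T$ and is therefore admissible. We have $1/u=d^2/(\theta e)$ and $1/u=u\,(1/u)^2$.

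For (d), parts (a) and (b) show that elements of $T$ become $\succeq0$ after substitution. Hence an admissible $d$ becomes a regular function with $d^2\succeq1$, and $1/d=d/d^2$ is regular by (c).

For (e), we find an integer $B$ with $B-u^2\in T$ by induction on the formula. Constants are immediate, and $1-x_j^2\in T$. For sums and products use
$$2(B_1+B_2)-(u+v)^2=2(B_1-u^2)+2(B_2-v^2)+(u-v)^2,$$
$$B_1B_2-u^2v^2=B_2(B_1-u^2)+u^2(B_2-v^2).$$
The number of squares and the bit length of $B$ grow additively. Take $C\ge\max(B,1)$ and note that $2C(C\pm u)=(C\pm u)^2+(C^2-u^2)$. $\square$

On the ball we nest these operations only to bounded depth, so all formulas keep polynomial size.

## 3. Technical preparations

Lemmas 2–4 concern functions of boundedly many variables. Lemmas 5 and 6 deal with the $n$ original variables. The tolerance $\eta$ is a rational number with $2^{-L}\le\eta\le1$.

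**Lemma 2. (Approximation)** *Given a continuous semialgebraic $\varphi:I^m\to\mathbf R$, one can compute a regular function within $\eta$ of $\varphi$ on $I^m$.*

*Proof.* We use induction on $m$. For $m=0$ this is rational approximation of an algebraic number. In general it is enough to find a quotient $a/b$ within $3\eta/4$ of $\varphi$, with $b$ zero-free on $I^m$. Indeed, $ab/(b^2+\theta)$ is regular, and by (F3) it is within $\eta/4$ of $a/b$ for some $\theta=2^{-\rm poly}$.

Extend $\varphi$ to $\mathbf R^m$ by the nearest-point projection onto $I^m$. Take $P$ from (F2), and let $R=\operatorname{Res}_y(P,\partial P/\partial y)\ne0$. The leading coefficient of $P$ in $y$ divides $R$, and $P$ has simple roots wherever $R\neq0$.

Write $t=(t',u)$. We may assume that the leading coefficient of $R$ in $u$ is a nonzero integer. This is achieved by an integer linear change of variables that carries $I^m$ onto a set containing $I^m$. Multiply $R$ by $u$, and let $\xi_1\le\dots\le\xi_D$ be the real parts of the roots of $R(t',\cdot)$. They are continuous semialgebraic functions of $t'$. We now suppress $t'$ and put $\rho(u)=\min_j|u-\xi_j|$. Since $0$ is a root, $\rho\le1$ on $I$.

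Choose $\delta=2^{-\rm poly}$ so that $\varphi$ varies by at most $\eta/4$ on $u$-intervals of length $40\delta$. Let $\gamma=100/101$, and let $N$ be an integer to be chosen. We define a list of centers $c$, each with a radius $r_c$, a coefficient $\kappa_c$, and a polynomial $S_c(u)$ of degree less than $N$.

- *First kind:* $c=\xi_j\pm\gamma^l$, where $l\ge0$ and $\gamma^l\ge2\delta$. Here $r_c=\max(\rho(c),\delta)$ and $\kappa_c=\min(1,r_c/\delta-1)$. The polynomial $S_c$ interpolates $\varphi$ at the points $c+ir_c/(100N)$, $1\le i\le N$.
- *Second kind:* $c=\xi_j$, with $r_c=400\delta$, $\kappa_c=1$ and $S_c=\varphi(c)$.

The number $N_0$ of centers is poly and does not depend on $N$. Put $u_c=(u-c)/r_c$.

Every $u\in I$ has a center with $\kappa_c=1$ and $|u_c|\le1/100$. If $\rho(u)\le4\delta$, a center of the second kind will do. Otherwise take the nearest $\xi_j$ and the $l$ with $\gamma^l\le\rho(u)<\gamma^{l-1}$. The point between $\xi_j$ and $u$ at distance $\gamma^l$ from $\xi_j$ is the required center.

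Let $c$ be of the first kind with $\kappa_c>0$. Then $R$ has no zero in the complex disc $|z-c|<r_c$. The continuous function $\varphi$ therefore agrees on the real diameter with one holomorphic root of $P$. On $|z-c|\le r_c/2$ we have $|R|\ge(\delta/2)^D$. The leading coefficient of $P$ is thus at least $2^{-\rm poly}$ in modulus there, and the root is bounded by some $B=2^{\rm poly}$, independent of $N$. Enlarge $B$ so that also $|\varphi|\le B$ on $\mathbf R^m$.

Hermite's remainder formula on the circle of radius $r_c/2$ gives, for $|z-c|\le r_c/10$,
$$|S_c(z)-\varphi(z)|\le B\,\frac{0.5}{0.4}\Big(\frac{0.11}{0.49}\Big)^N\le2B\,4^{-N}.$$
Hence $|S_c|\le2B$ on this disc. By the maximum principle applied outside the disc, for real $u$,
$$|S_c(u)-\varphi(u)|\le3B\,(10|u_c|)^N\qquad\text{if }|u_c|\ge1/10.$$
The last bound also holds for centers of the second kind.

Now set
$$W_c=\frac{\kappa_c}{1+(50u_c)^{2N}},\qquad \Psi=\frac{\sum_cW_cS_c}{\sum_cW_c}.$$
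The denominator of $\Psi$ is at least $1/2$ on $I$. Separating the centers with $|u_c|\le1/10$ from the others gives
$$|\Psi-\varphi|\le\eta/4+2B\,4^{-N}+6N_0B\,25^{-N}.$$
This is at most $\eta/2$ for some $N={\rm poly}$.

The function $\Psi$ is a rational expression in $u$, the numbers $c,r_c,\kappa_c$, and the interpolated values. These data are continuous semialgebraic functions of $t'$, and each can be computed. Since $r_c\ge\delta$ and $\sum W_c\ge1/2$, changing all the data by a suitable $2^{-\rm poly}$ keeps the denominators positive and changes $\Psi$ by at most $\eta/4$. Replace the data by the approximations supplied by induction. The result is a quotient of polynomials in $m$ variables, of polynomial degree and bit length. $\square$

Optimal choices are usually discontinuous. The next lemma replaces such a choice by a mixture of regular ones.

**Lemma 3. (Mixture)** *Let $\varphi:I^m\to I^N$ have semialgebraic coordinates, given separately. The number $N$ need not be bounded. One can compute a list of regular functions $\omega_a$ and regular maps $\varphi_a:I^m\to I^N$ such that*

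*(a) each $\omega_a$ is a sum of squares of regular functions, and $\sum_a\omega_a=1$;*

*(b) for every $t$ and $a$, either $\omega_a(t)\le\eta$, or $(t,\varphi_a(t))$ is within $\eta$ of the graph of $\varphi$ in the maximum norm.*

*Proof.* Extend $\varphi$ to $\mathbf R^m$ as before. By (F2), it is continuous outside the zeros of some polynomial $R\ne0$. Let $a$ range over a rational grid in $[0,\eta]^m$ with $\deg R+1$ values in each coordinate. No translate of this grid lies in the zero set of $R$. Thus $\max_a|R(t+a)|\ge2\theta$ on $I^m$ for some $\theta=2^{-\rm poly}$. The functions
$$\chi_a(t)=\max\big(0,|R(t+a)|/\theta-1\big),\qquad \psi_a(t)=\varphi(t+a)\min\big(1,|R(t+a)|/\theta\big)$$
are continuous, and $\max_a\chi_a\ge1$.

By Lemma 2, choose a regular $\tilde\chi_a$ within $\eta/4$ of $\chi_a$, and a regular $\varphi_a$ within $\eta/2$ of $(1-\eta/2)\psi_a$. Put $S=\eta/2+\sum_a\tilde\chi_a^2$ and $\omega_a=\tilde\chi_a^2/S$. Add one more index, with weight $\eta/(2S)$ and map $0$. Lemma 1(c) and the identity $1/S=S/S^2$ give (a).

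Since $S\ge1/2$, the extra weight is at most $\eta$, and so is $\omega_a(t)$ whenever $\chi_a(t)=0$. If $\chi_a(t)>0$, then $\psi_a(t)$ is the value of $\varphi$ at a point of $I^m$ within $\eta$ of $t$. This gives (b). $\square$

The length of the list is polynomial in $L$ and $\log(1/\eta)$. The total weight of the indices with $\omega_a(t)\le\eta$ can therefore be made smaller than any prescribed $2^{-\rm poly}$.

**Lemma 4. (Positivity on a cube)** *The following can be computed.*

*(a) A certificate $p\succeq0$, for any regular $p$ that is positive on $I^m$.*

*(b) A regular representation of any quotient of polynomials whose denominator has no zero on $I^m$.*

*(c) For any symmetric matrix with regular entries that is positive definite on $I^m$, a representation $\sum_ju_j\ell_j\ell_j^T$ with $u_j\succeq0$ and regular vectors $\ell_j$.*

*Proof.* (a) Since $a/d=ad/d^2$, we may assume that $p$ is a polynomial. We use induction on $m$, the case $m=0$ being trivial. Write $t=(t',u)$. Choose $\theta=2^{-\rm poly}$ with $p\ge3\theta$ on $I^m$, and an even $D>\deg p$. Then $p_1=p-\theta-\theta u^D$ is positive on $I^m$ and has constant leading coefficient in $u$.

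Pair each nonreal root of $p_1(t',\cdot)$ with its conjugate, and pair the real roots consecutively. This gives
$$p_1(t',u)=\theta\prod_{j=1}^{D/2}h_j(u),$$
where each $h_j$ is a real quadratic, monic up to sign and positive on $I$. Every quadratic $h$ that is positive on $I$ has the form
$$h=(\alpha+\beta u)^2+\gamma^2(1-u^2). \tag{2}$$
To see this, take $\alpha+\beta=\sqrt{h(1)}$ and $\alpha-\beta=-\sqrt{h(-1)}$. Then $h-(\alpha+\beta u)^2$ is a multiple of $1-u^2$, and it is positive at the zero of $\alpha+\beta u$ in $(-1,1)$.

The coefficients $\alpha_j,\beta_j,\gamma_j$ are computable semialgebraic functions of $t'$, bounded by $2^{\rm poly}$. Apply Lemma 3 to them after rescaling. We obtain weights $\omega_a(t')$ and quadratics $h_{aj}$ of the form (2) with regular coefficients. Write
$$p_1-\theta\sum_a\omega_a\prod_jh_{aj}=\sum_{l=0}^De_l(t')u^l.$$
If $\omega_a(t')>\eta$, the coefficients of $\theta\prod_jh_{aj}$ are within $2^{\rm poly}\eta$ of those of $p_1(t',\cdot)$. For the other indices they are bounded by $2^{\rm poly}$. Neither factor $2^{\rm poly}$ depends on $\eta$. Hence some $\eta=2^{-\rm poly}$ gives $|e_l|<\theta':=\theta/(D+1)$ on $I^{m-1}$.

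By induction, $\theta'\pm e_l\succeq0$. Also $1\pm u^l\in T$, because $2(1\pm u^l)=(1\pm u^l)^2+(1-u^2)\sum_{i<l}u^{2i}$. Therefore
$$2(\theta'+e_lu^l)=(\theta'+e_l)(1+u^l)+(\theta'-e_l)(1-u^l)\succeq0.$$
With $w=1-u^2$, repeated use of
$$(A^2+wB^2)(A'^2+wB'^2)=(AA'-wBB')^2+w(AB'+A'B)^2 \tag{3}$$
writes each $\prod_jh_{aj}$ as $A^2+wB^2$, with $A,B$ regular and of polynomial size. Finally,
$$p=\theta u^D+\theta\sum_a\omega_a\prod_jh_{aj}+\sum_{l=0}^D(\theta'+e_lu^l)\succeq0.$$
There are polynomially many recursive calls at each of the $m$ levels.

(b) If $b$ has no zero on $I^m$, then $b^2\succeq\theta$ for some $\theta=2^{-\rm poly}$, by (F3) and (a). Lemma 1(c) shows that $1/b=b/b^2$ is regular.

(c) Use the $LDL^T$ factorization. Its entries are quotients of minors, with leading principal minors as denominators. These minors have polynomial size because $m$ is bounded. Apply (b) to the entries and (a) to the diagonal factors. $\square$

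We now turn to quadratic forms in many variables.

**Lemma 5.** *Let $\Lambda$ be a compact convex set of symmetric matrices and $H$ a subspace. Suppose that $\max_{A\in\Lambda}A[z]\ge0$ on $H$, with equality at $z_*\in H$. Then for each $z\in H$ there is $A\in\Lambda$ with $z_*^TAz=0$ and $A[z]\ge0$.*

*Proof.* Since $A[z_*]\le0$ on $\Lambda$, every real $c$ satisfies
$$\max_A\big(A[z]+2c\,z_*^TAz\big)\ge\max_AA[z+cz_*]\ge0.$$
Suppose that the compact convex set $\{(z_*^TAz,A[z]):A\in\Lambda\}$ misses the ray $\{0\}\times[0,\infty)$. Separation gives $\alpha$ and $\beta\ge0$ with $\alpha z_*^TAz+\beta A[z]<0$ on $\Lambda$. By compactness we may take $\beta>0$. Then $c=\alpha/(2\beta)$ gives a contradiction. $\square$

In the next lemma, $q$ is a chain with $q_1=|x|^2$, and $Z$ is the image of the unit ball under $q$. For $z=(z_0,\dots,z_n)$ let $E[z]=z_0^2$, and put
$$A_j(y)=Q_j(y_1,\dots,y_{j-1})-y_jE.$$

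**Lemma 6. (Strategy)** *Let $M=k(k+1)/2$. One can compute a polynomial map $\Phi:\mathbf R^e\to\mathbf R^{n+1}$, with $e$ bounded, such that the following holds for $w=\Phi/(1+|\Phi|^2)$. For each $y\in I^k\setminus Z$ there is a rule choosing $p_l\in\mathbf R^e$ from $t_1,\dots,t_{l-1}$, for $l=1,\dots,M$. For every $t\in\mathbf R^M$, some linear combination of the $A_j(y)$ is then positive definite on*
$$\{z:\ w(p_l)^Tz=t_lz_0,\ \ l=1,\dots,M\}.$$

*Proof.* Fix $y$ and write $A_j=A_j(y)$. We first choose the vectors $w_l$ freely, and then show that they lie in the image of one map $\Phi$. Dividing them by $1+|\Phi|^2$ only rescales the replies $t_l$.

*Perturbation.* The $A_j$ have no common zero $z\ne0$. Indeed, $A_1[z]=0$ forces $z_0\ne0$, so we may take $z=\hat x$. The equations then give $q(x)=y$ and $|x|^2=y_1\le1$, contrary to $y\notin Z$. Hence $\max_j|A_j[z]|\ge3\kappa|z|^2$ for some $\kappa>0$.

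Let $D_j=\operatorname{diag}(1^j,\dots,(n+1)^j)$. Consider the complex numbers $\zeta$ for which some matrix
$$\sum_j\mu_j(\zeta A_j+D_j)-\nu\,\mathrm{Id},\qquad(\mu,\nu)\in\mathbf C^{k+1}\setminus\{0\},$$
has corank greater than $k$. They form a Zariski closed set, since this set is a projection along a projective space. It omits $0$, because a nonzero polynomial of degree at most $k$ has at most $k$ roots. It is therefore finite.

Choose $\delta>0$ with $1/\delta$ outside this set and with $\delta\|D_j\|\le\kappa$ for all $j$. Let $\Lambda_0$ be the convex hull of the $2k$ matrices $\pm(A_j+\delta D_j)-\kappa\,\mathrm{Id}$. It has the following properties.

- Its dimension is at most $k$, and $\max_{A\in\Lambda_0}A[z]>0$ for $z\ne0$.
- For $A\in\Lambda_0$ and $\kappa'\ge0$, the matrix $A-\kappa'\mathrm{Id}$ has corank at most $k$.
- Each $A\in\Lambda_0$ is bounded above, as a quadratic form, by a linear combination of the $A_j$.

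It thus suffices to find a member of $\Lambda_0$ that is positive definite on the final subspace.

*One round.* Let $H$ be the subspace defined by the replies so far. Suppose that $\Lambda\subseteq\Lambda_0$ is compact and convex, and that $\max_{A\in\Lambda}A[z]>0$ on $H\setminus\{0\}$. If all members of $\Lambda$ have the same restriction to $H$, we are done, and we choose zero vectors from then on.

Otherwise take $\Delta=A'-A''$ with $A',A''\in\Lambda$ and nonzero restriction to $H$. The vectors $v(\tau)=(1,\tau,\dots,\tau^n)$ span $\mathbf R^{n+1}$. So for some $\tau$, the orthogonal projection $u$ of $v(\tau)$ onto $H$ satisfies $b:=\Delta u\notin H^\perp$.

Choose $\kappa'>0$ so small that $\max_A(A-\kappa'\mathrm{Id})[z]$ is still positive on $H\setminus\{0\}$. On $\{z\in H:b^Tz=1\}$ this function attains a minimum $\beta>0$, say at $z_*$. The matrices
$$B_A=A-\kappa'\mathrm{Id}-\beta bb^T\qquad(A\in\Lambda)$$
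satisfy the hypotheses of Lemma 5, by homogeneity.

For $z\in H$, define an affine function on $\Lambda$ by $\Gamma_z(A)=z_*^TB_Az$. These functions form a linear space $\mathcal G$. It is nonzero, since $\Gamma_u(A')-\Gamma_u(A'')=b^Tz_*=1$. By Lemma 5, every member of $\mathcal G$ has a zero on $\Lambda$. Thus $\mathcal G$ contains no nonzero constant, and $\dim\mathcal G\le\dim\Lambda$.

Choose at most $\dim\Lambda$ points $A\in\Lambda$ whose values determine every member of $\mathcal G$. Take the corresponding vectors $B_Az_*$ as the next $w_l$, and let $H'\subseteq H$ be the subspace defined by the replies. For $z\in H'$, the function $\Gamma_z$ depends only on $z_0$. We can therefore choose $\bar z\in H$ with $\Gamma_{\bar z}\ne0$ and $\Gamma_z\in\mathbf R\Gamma_{\bar z}$ for all $z\in H'$.

The set $\Lambda'=\{A\in\Lambda:\Gamma_{\bar z}(A)=0\}$ is nonempty and has smaller dimension than $\Lambda$. For $z\in H'$ and small $\epsilon\ne0$, the function $\Gamma_{z+\epsilon\bar z}$ is a nonzero multiple of $\Gamma_{\bar z}$. Lemma 5 gives $\max_{A\in\Lambda'}B_A[z+\epsilon\bar z]\ge0$. Letting $\epsilon\to0$, we obtain
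$$\max_{A\in\Lambda'}A[z]\ge\kappa'|z|^2\qquad(z\in H').$$
The round can now be repeated with $(H',\Lambda')$. At most $k+(k-1)+\dots+1=M$ vectors are used in all.

*The map $\Phi$.* Let $\mathcal F$ be the family of matrices
$$\sum_j\mu_jQ_j(y)+\sum_j\mu_j'D_j+\nu\,\mathrm{Id}+\nu'E,$$
with $y,\mu,\mu',\nu,\nu'$ as free parameters. Consider four operations: forming $v(\tau)$; taking a linear combination of two vectors; multiplying by a member of $\mathcal F$; and multiplying by the adjugate of
$$N=C^2+\sum_{i=1}^kv(\tau_i)v(\tau_i)^T,\qquad C\in\mathcal F.$$
We claim that each $w_l$ results from boundedly many such operations.

In any round, $H^\perp$ lies in the span of $v(0)$ and the earlier $w_l$. Hence $u$ and $b$ are obtained in this way. Next, the members of $\mathcal G$ have a common zero $A_*\in\Lambda$. Otherwise separation in the dual of $\mathcal G$ would give a member that is positive on $\Lambda$. So $C=A_*-\kappa'\mathrm{Id}$ satisfies $Cz_*\in H^\perp+\mathbf Rb$.

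Since $C$ has corank at most $k$, the $\tau_i$ can be chosen so that $N$ is positive definite. Then
$$z_*=(\det N)^{-1}\operatorname{adj}(N)\Big(C(Cz_*)+\sum_i\big(v(\tau_i)^Tz_*\big)v(\tau_i)\Big).$$
Finally $B_Az_*=(A-\kappa'\mathrm{Id})z_*-\beta b$, which proves the claim.

Define $\Phi_0=0$ and
$$\Phi_{j+1}=c\,v(\tau)+C_1\Phi_j(p')+C_2\Phi_j(p'')+\operatorname{adj}(N)\,\Phi_j(p'''),$$
where $C_1,C_2\in\mathcal F$ and all parameters are independent variables. The image of $\Phi_j$ contains $0$ and every vector obtained by at most $j$ operations. Take $\Phi=\Phi_j$ for a large enough bounded $j$. It has boundedly many variables and can be computed. $\square$

The rule in Lemma 6 need not be computable. Only the map $\Phi$ enters the algorithm.

## 4. Proof of the S-lemma

Here we prove the decision claim and part 1 of Theorem 1. Part 2 is proved in Section 5.

*Proof.* **Normalization.** Compute a rational $c>0$ and an integer $R$ such that $R^2-|x|^2-cg_1$ is positive definite as a form in $\hat x$. It is then a sum of squares with rational weights. After rescaling $x$ we may assume $R=1$, so that
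$$T\subseteq\Sigma+\Sigma g_1\qquad\text{on the ball}. \tag{4}$$
Put $|x|^2$ at the start of the chain, increasing $k$ by one. Rescale the other members by Lemma 1(e), and adjust the $Q_j$, $F$ and $G_i$ accordingly. We then have $1-q_j^2\in T$ for all $j$, and so $Z\subseteq I^k$. Set
$$h=\max(F,-G_1,\dots,-G_s).$$
Statement 1 implies that $h>0$ on $Z$.

**A game.** Fix $Y>0$. A minimizer chooses $y\in I^k$. For $l=1,\dots,M$, a maximizer chooses $p_l\in I^e$ and the minimizer replies with $t_l\in I$. Last, the maximizer chooses $p_{M+1}=(\mu,K)\in I^{k+1}$. Put $w_l=w(Yp_l)$, and define a symmetric matrix $X$ by
$$X[z]=Y\sum_j\mu_jA_j(y)[z]+YK\sum_l\big(w_l^Tz-t_lz_0\big)^2. \tag{5}$$
The payoff is $h(y)$ plus the least eigenvalue of $X$. Let $V(Y)$ be the value of the game. Increasing $Y$ only enlarges the ranges of the scaled moves $Yp_l$, so $V$ is nondecreasing.

Suppose that Statement 1 holds, and let the scaled moves be unrestricted for the moment. Then the maximizer can force a positive payoff. If $y\in Z$, the choice $X=0$ suffices. If $y\notin Z$, Lemma 6 supplies a combination of the $A_j(y)$ that is positive definite on the zero set of the last sum in (5). By Finsler's lemma [20], adding a large multiple of that sum makes it positive definite everywhere. Scaling up then makes the payoff positive.

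Every position won with unrestricted moves has positive value once the remaining scaled moves are confined to a large enough cube. This follows by backward induction. At a turn of the maximizer, enlarge the cube to contain a winning move. At a turn of the minimizer, the choices leading to positive value form open sets that increase with the cube. These sets cover the compact range of choices, so one of them is the whole range.

Thus $V(Y)>0$ for some $Y$, and the set $\{Y>0:V(Y)>1/Y\}$ is a nonempty half-line. The least eigenvalue of $X$ is the least root of its characteristic polynomial. This set therefore has a description of length poly in boundedly many variables, and the algorithm tests whether it is empty. If it is, Statement 1 is false.

Otherwise (F3) gives an integer $Y\le2^{\rm poly}$ with
$$V(Y)\ge4\theta,\qquad\theta=1/(4Y). \tag{6}$$
We derive (1) from (6) alone. This will also prove that the test is correct.

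**The multipliers.** Consider the map sending $y$ to the unit vector in $\mathbf R^{s+1}$ that marks the first entry attaining the maximum $h(y)$. Apply Lemma 3 to it, and put $\tilde\lambda_i=\sum_a\omega_a\varphi_{ai}^2$. Each $\tilde\lambda_i$ is a sum of squares of regular functions. For a suitable tolerance $2^{-\rm poly}$,
$$P:=\tilde\lambda_0F-\sum_{i=1}^s\tilde\lambda_iG_i\ \ge\ h-\theta\qquad\text{on }I^k. \tag{7}$$
Choose $B=2^{\rm poly}$ bounding the operator norm of $(P(y)-2\theta)\mathrm{Id}+X$ over all plays of the game.

**A mixed strategy.** The values of all intermediate positions are continuous semialgebraic functions, and they can be computed. By (F1), we can compute an optimal move for the maximizer's $l$-th turn as a function of the position. Apply Lemma 3 to it with tolerance $\eta$, obtaining weights $\omega_{l,a}$ and moves $\varphi_{l,a}$.

A *path* is a sequence $\mathbf a=(a_1,\dots,a_{M+1})$ of indices, one for each turn. Since $M$ is bounded, the number $N$ of paths is polynomial in $L$ and $\log(1/\eta)$. Choose $\eta=2^{-\rm poly}$ so that

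- every move of weight greater than $\eta$ loses at most $\theta/(M+1)$ in value;
- $2NB\eta\le\theta$.

The first condition can be met by Lemma 3(b) and the continuity bound following (F3).

Along a path, the maximizer plays $\varphi_{l,a_l}$ at turn $l$. The moves, the vectors $w_l^{\mathbf a}$, the matrix $X^{\mathbf a}$ and the product weight $\omega^{\mathbf a}=\prod_l\omega_{l,a_l}$ become rational functions of $(y,t)\in I^{k+M}$. They are regular by Lemma 4(b). We claim that
$$\omega^{\mathbf a}\big((P-2\theta)\mathrm{Id}+X^{\mathbf a}\big)+2B\eta\,\mathrm{Id} \tag{8}$$
is positive definite on the whole cube.

At a point where some factor of $\omega^{\mathbf a}$ is at most $\eta$, the first term has norm at most $B\eta$. At any other point the maximizer loses at most $\theta$ in total, so the payoff is at least $3\theta$ by (6). By (7), the first term is then positive semidefinite. This proves the claim, and Lemma 4(c) decomposes each matrix (8).

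**Substitution.** For each path, put $y=q(x)$ and then successively
$$t_l=w_l^{\mathbf a}(y,t_1,\dots,t_{l-1})^T\hat x,\qquad l=1,\dots,M.$$
These substitutions meet the conditions of Lemma 1(d). Indeed, $w=w_l^{\mathbf a}$ has norm at most $1/2$, so $1-2|w|^2\succeq0$ by Lemma 4(a). Hence, inductively,
$$1-t_l^2=(1-2|w|^2)+|w|^2(1-|x|^2)+\sum_{i<j}(w_i\hat x_j-w_j\hat x_i)^2\succeq0.$$

After substitution, every term of (5) vanishes at $z=\hat x$. Evaluate the decomposition of (8) at $\hat x$, and multiply by $1/(1+|x|^2)\succeq0$. This gives
$$\omega^{\mathbf a}(x)\,(P\circ q-2\theta)+2B\eta\succeq0.$$

Although the substitutions differ between paths, $\sum_{\mathbf a}\omega^{\mathbf a}(x)=1$ identically. To see this, note that the argument of $\omega_{l,a_l}$ depends only on $x$ and $a_1,\dots,a_{l-1}$, and sum over $a_{M+1},\dots,a_1$ in that order. Adding over all paths and using $2NB\eta\le\theta$, we obtain $P\circ q\succeq\theta$.

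Let $d$ be the product of the admissible denominators in this relation and in the squares making up the $\tilde\lambda_i\circ q$. Then the $\lambda_i=d^2(\tilde\lambda_i\circ q)/\theta$ are sums of squares of polynomials, and
$$\lambda_0f-\sum_i\lambda_ig_i-1=(d^2-1)+d^2(P\circ q-\theta)/\theta\in T.$$
By (4), this is an identity (1) once the multiple of $g_1$ is moved to the left. We used polynomially many operations from Lemma 1, nested to bounded depth. The formulas therefore have polynomial size and are computed in polynomial time. $\square$

## 5. Removal of $\lambda_0$ and degree of the multipliers

*Proof of Theorem 1, part 2.* Part 1 gives $\lambda_0f=1+m$ with $m\in\Sigma+\sum_i\Sigma g_i$. By Lemma 1(e), compute an integer $C$ and a power of two $H=2^J$, with $J\ge1$, such that
$$v:=1-\lambda_0/C\in T,\qquad H+Cf\in T.$$
Put $U=\sum_{l=0}^Hv^l$ and $W=\sum_{l=1}^Hl\,v^l$. Then
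$$(1-v)U=1-v^{H+1},\qquad(1-v)W=U-1-Hv^{H+1}.$$
The first equation gives $Cf=U(1+m)+Cfv^{H+1}$. Combining it with the second yields
$$Cf-1=Um+(\lambda_0/C)\,W+(H+Cf)\,v^{H+1}. \tag{9}$$

The sums $U$ and $W$ are exponentially long, but they have short expressions:
$$2U=1+v^H+(1+v)^2\prod_{j=1}^{J-1}\big(1+v^{2^j}\big),$$
$$W=Hv^H+\sum_{j=0}^{J-1}2^jv^{2^j}\prod_{\substack{0\le i<J\\ i\ne j}}\big(1+v^{2^i}\big).$$
The second follows from the binary expansion of $l$.

All the powers here are computed by repeated squaring. By (3) with $w=1$, any product of distinct factors $1+v^{2^i}$ with $1\le i<J$ is a sum of two squares, computed in $O(J)$ further steps. Thus $U$ is a sum of four weighted squares. Likewise, $W$ is a sum of $O(J)$ weighted squares, each multiplied by $1$, $v$ or $1+v$.

It follows that $Um\in\Sigma+\sum_i\Sigma g_i$ and that the last two terms of (9) lie in $T$. All these representations have polynomially many squares, given by programs of polynomial size. By (4), identity (9) is of the required form, with the constant $C$ multiplying $f$. $\square$

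No polynomial degree bound can accompany part 2. The next example uses the method of Stengle [22].

**Proposition 1.** *Let $n=1$ and $0<\delta<1/2$, and put*
$$f=x(x-2\delta)+\delta^2/4,\quad g_1=1-x^2,\quad g_2=x(x-\delta),\quad g_3=(x-\delta/2)(x-2\delta).$$
*Statement 1 holds, and every identity in Statement 3 has $\deg\lambda_3\ge1/(2\sqrt\delta)$.*

*Proof.* The feasible set is $[-1,0]\cup[2\delta,1]$, where $f\ge\delta^2/4$. Let $\lambda=\lambda_3/\lambda_0$ have degree $D$. On $[-1,0]$ all the $g_i$ are nonnegative and $g_3\ge f>0$, so $0\le\lambda\le1$. At $x=\delta$ we have $f=-3\delta^2/4$, $g_1>0$, $g_2=0$ and $g_3=-\delta^2/2$. Hence $\lambda(\delta)\ge3/2$. The extremal property of Chebyshev polynomials, applied to $2\lambda-1$, gives
$$2\le\cosh\big(D\operatorname{arcosh}(1+2\delta)\big)\le\cosh\big(2D\sqrt\delta\big).$$
Therefore $2D\sqrt\delta\ge1$. $\square$

Taking $\delta=2^{-b}$ gives data of length $O(b)$ that require degree at least $2^{b/2-1}$. So programs cannot be replaced by formulas in part 2.

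**Remark 1.** The non-strict implication need not have any nontrivial multipliers. Let $f=x_1x_2$, $g_1=1-|x|^2$, $g_2=x_1$ and $g_3=x_2$. Then $f\ge0$ on the feasible set. Suppose that $\lambda_0f-\sum_i\lambda_ig_i=\sigma$ with $\sigma$ and all $\lambda_i$ nonnegative polynomials. The lexicographically least term of a nonzero nonnegative polynomial has even exponents and a positive coefficient. The least terms of $\lambda_0f$, $\lambda_2g_2$, $\lambda_3g_3$ and $\lambda_1g_1+\sigma$ therefore lie in four different parity classes and cannot cancel. Hence all the multipliers vanish.

**Remark 2.** Deciding whether $(a^Tx)^2>0$ on $\{\pm1\}^n$, for an integer vector $a$, is coNP-complete. This is Statement 1 with the constraints $n-|x|^2\ge0$ and $\pm(x_i^2-1)\ge0$. Certificates of size polynomial in $L$, uniformly in $k$, would therefore imply $\mathrm{coNP}\subseteq\mathrm{MA}$. The same reasoning was applied to Hilbert's 17th problem in [9].

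## 6. Examples of applications

**Example 1 *(Dual certificates in quadratic programming)*** Let $f^*$ be the minimum of a quadratic $f$ on a nonempty set defined by a fixed number of quadratic constraints, one of them an ellipsoid. The Celis–Dennis–Tapia problem is the case of two ellipsoids. Assume that the data are rational. For every rational $\gamma<f^*$, Theorem 1 computes sums of squares with
$$f-\gamma=\sigma+\sum_i\lambda_ig_i.$$
A lower bound within $\varepsilon$ of $f^*$ thus has a Lagrangian certificate, given by programs, of size polynomial in $L$ and $\log(1/\varepsilon)$. No convexity or constraint qualification is needed.

**Example 2 *(Polynomials in a fixed number of variables)*** Take $q_j=x_j$. Theorem 1 then applies to any number of rational polynomial constraints of any degree, together with a ball constraint. The cases $n=1$ and $n=2$ answer the strict, bounded versions of the questions in [12] on several constraints and on two variables.

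**Example 3 *(Parameter-dependent S-procedure)*** Let $x=(\vartheta,\xi)$, where the uncertain parameter $\vartheta$ has fixed dimension and $\xi$ has any dimension. Consider a fixed number of functions that are quadratic in $\xi$ with coefficients polynomial in $\vartheta$; compare [11]. The coordinates of $\vartheta$, followed by these functions, form a quadratic chain. With rational data and a ball constraint, every strict implication among them has a certificate of polynomial size. The uncertainty set may be defined by any number of polynomial inequalities in $\vartheta$.

## 7. Conclusions

Under the hypotheses of Theorem 1, the S-procedure remains lossless with short certificates for every fixed number of quadratic constraints. Proposition 1 shows that the length of the multipliers can be exponentially smaller than their degree.

We leave three questions unanswered. The first is whether $c(k)$ can be made linear in $k$, as in the decision algorithm of [10]. The second is whether non-strict implications have certificates of polynomial size once products of constraints are allowed. The third is whether the multipliers can be found by a practical convex method, since our construction relies on quantifier elimination.
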